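# Learning from Few Examples without Memorizing Irrelevant Features Is W[1]-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean concept with $p$ relevant features out of $n$ can be learned from $O(2^p+p\log n)$ examples by a hypothesis of $O(2^p+p\log n)$ bits. The MIN-FEATURES bias achieves this, but it is expensive to implement. This paper asks whether some other bias, in some other representation, can do nearly as well at an affordable cost.

First, it is shown unconditionally that a learner whose hypothesis retains little information can be converted into an algorithm that selects few features. The conversion uses the learner and its hypothesis as black boxes.

The conversion is then used to prove lower bounds for learners that run in time $f(p)n^{O(1)}$. These bounds assume that Clique has no randomized fixed-parameter algorithm. For any fixed $\gamma>0$, a distribution-free learner that uses $m$ examples cannot always keep the information that it memorizes about their irrelevant features below $f(p)n^{1-\gamma}/m$ bits. Whatever its sample size, it cannot always describe its hypothesis in $f(p)n^{1-\gamma}$ bits. Both statements hold for every efficiently evaluable representation, even for weak learning of parities. The assumption is necessary for both.

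Under the same assumption, such a learner cannot be replicable, or purely differentially private, with $f(p)n^{1-\gamma}$ examples. It cannot be $(O(1),n^{-1/2})$-differentially private with $f(p)n^{1/2-\gamma}$ examples.

## 1 Introduction

One way to design a learning algorithm is to begin with a preference among hypotheses and then look for an efficient procedure that respects it. Almuallim and Dietterich [1] applied this method to domains with many irrelevant features. Their MIN-FEATURES bias prefers a consistent hypothesis that depends on the fewest features. They showed that its sample complexity is logarithmic in the number $n$ of available features. Their exact algorithms may examine about $n^p$ subsets when $p$ features are relevant, and they asked whether a learner that follows the bias less strictly could be efficient.

There are many ways to be less strict. A learner might keep a thousand features where ten would do. It might use all the features but have few parameters. It might adopt an entirely different prior, or ensure generalization by being insensitive to its sample. A proof that small feature sets are hard to find speaks only to the first possibility.

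This paper treats these possibilities together by measuring the information in the hypothesis. We use two measures. *Task information* is what the hypothesis reveals about the distribution and the target. It is at most the description length of the hypothesis in any language. *Memorization* is what the hypothesis reveals about the irrelevant features of the training examples to someone who already knows the distribution, the target and the relevant features of those examples.

We first present an algorithm, SELECT, that turns any learner into a feature selector. The expected number of selected features is bounded in terms of the learner's task information. A second version gives a bound in terms of sample size times memorization. Feature selection is therefore implicit in every learner for which one of these quantities is small.

We then construct tasks on which even very crude feature selection is hard. Call an algorithm *tractable* if it runs in time $f(p)n^{O(1)}$ for a computable $f$. Our main theorem says that, for each fixed $0<\gamma<1$, a tractable weak learner for parities satisfying

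$$(\text{number of examples})\times(\text{bits memorized})\ \le\ f(p)\,n^{1-\gamma}$$

exists if and only if Clique has a randomized fixed-parameter algorithm. In that case the MIN-FEATURES bias itself can be implemented exactly and tractably on samples of size $O(2^p+p\log n)$. The same equivalence holds for task information. Table I lists the consequences.

**Table I.** Distribution-free learning of parities. The middle column is for fixed $p$. The last column assumes that Clique has no randomized fixed-parameter algorithm, and allows any computable factor $f(p)$. The privacy parameter $\epsilon$ is constant.

| Resource | Sufficient with unlimited time | Insufficient for a tractable learner |
|---|---|---|
| Task information, or description length | $O(\log n)$ | $n^{1-\gamma}$ |
| Examples times bits memorized | $O(\log^2 n)$ | $n^{1-\gamma}$ |
| Examples, $(\epsilon,0)$-private learner | $O(\log n)$ [21] | $n^{1-\gamma}$ |
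| Examples, $(\epsilon,n^{-1/2})$-private learner | $O(\log n)$ [21] | $n^{1/2-\gamma}$ |
| Examples, replicable learner | $(\log n)^{O(1)}$ [9] | $n^{1-\gamma}$ |

The exponents in the first and third rows are optimal. Gaussian elimination returns an $n$-bit parity, and parities can be learned privately in polynomial time from $O(n)$ examples [21].

Most earlier worst-case lower bounds restrict the form of the hypothesis. It is W[1]-hard to learn a parity of $p$ features by a function of $p$ features [6], or by a decision tree [23]. Parameterized set cover, which is the form MIN-FEATURES takes on an explicit sample, is W[1]-hard to approximate within a nearly logarithmic factor [18, 25]. The closest representation-independent result is due to Hirahara [19], who proved that learning by short programs is NP-hard, with a size gap of $n^{o(1)}$. The idea of masking features with secret keys comes from his work. Our setting requires keys of logarithmic length and an efficient way to recover the selected features. It must also handle long hypotheses that know the entire distribution.

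Stronger assumptions give other lower bounds. Vardi [29] rules out polynomial-time learning of concepts with logarithmically many relevant features under a subexponential LWE assumption. Our assumption concerns only the worst case, and our bounds apply to parities, which are efficiently learnable. Klivans and Servedio [22] learn them from roughly $n^{1-1/p}$ examples. Computational costs of privacy have been proved from cryptographic assumptions [11] and, for learners that return a parity with very high confidence, from NP-hardness [15].

Information measures of learners were studied in [4, 30]. Brown et al. [8] and Feldman et al. [14] exhibit problems on which every accurate learner must memorize, and the latter obtain tradeoffs with the sample size. Those results are information-theoretic. Here exhaustive search memorizes almost nothing, and it is the limit on running time that forces memorization. To our knowledge, this has not previously been derived from a worst-case assumption.

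## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. A *concept* is a function $c:\{0,1\}^n\to\{-1,1\}$. A feature is *relevant* if changing it alone can change the value of $c$. A *parity* is a concept of the form $(-1)^{\sum_{i\in J}x_i}$. Arithmetic on bits is over $\mathbb F_2$, and the *weight* $|e|$ of a vector is its number of nonzero entries.

An $(n,p)$-*task* is a pair $(D,c)$, where $D$ is any distribution on $\{0,1\}^n$ and $c$ has at most $p$ relevant features. We assume $n\ge2$ and $1\le p\le n$. A *sample* consists of independent examples $(x,c(x))$ with $x\sim D$. The *correlation* of a hypothesis $h$ is $\mathbb E[c(x)h(x)]$, which is one minus twice its error.

A *learner* is a randomized algorithm that is given $n$ and $p$, computes a sample size $m=m(n,p)\ge1$, reads a sample, and outputs a description of a hypothesis. It is *tractable* if it runs in time $f(p)n^C$, for a computable $f$ and a constant $C$, and its hypotheses can be evaluated within the same bound. By attaching a clock we may assume that these bounds hold on all inputs. Time polynomial in $n$ and $2^p$, the standard of [1], is a special case.

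A tractable learner is a *weak parity learner* if, on every task whose target is a parity, it achieves correlation at least $1/(f(p)n^C)$ with probability at least $1/2$.

We say that *Clique is tractable* if a bounded-error randomized algorithm decides whether a $q$-vertex graph has a $k$-clique in time $f(k)q^{O(1)}$, with $f$ computable. Since Clique is W[1]-complete [13], this is the randomized form of the statement FPT = W[1].

A learner $L$ is $(\epsilon,\delta)$-*private* if

$$\Pr[L(S)\in E]\le e^\epsilon\Pr[L(S')\in E]+\delta$$

for every event $E$ and all samples $S,S'$ that differ in one example. It is *replicable* [20] if, on every task that it is meant to learn, two runs with the same coins and independent samples return the same description with probability at least $0.99$.

Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in bits. We use Hoeffding's inequality and Hoeffding's lemma. The latter says that $\mathbb E\,e^X\le e^{a^2/8}$ when $X$ has mean zero and lies in an interval of length $a$. We also use the Donsker–Varadhan inequality: if $X'$ and $Y'$ are independent and have the same marginal laws as $X$ and $Y$, then every bounded function $\Psi$ satisfies

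$$\mathbb E\,\Psi(X,Y)\le I(X;Y)\ln2+\ln\mathbb E\,e^{\Psi(X',Y')}.\tag{1}$$

## 3 The Information in a Hypothesis

In the following definitions, $h$ is the Boolean function returned by $L$. Its description contains at least as much information. For a parity learner, the suprema range over parity tasks only.

**Definition:** The *task information* $\mathrm{Inf}_L(n,p)$ is the supremum of $I(\mathcal T;h)$ over all random $(n,p)$-tasks $\mathcal T$ that take finitely many values, where $L$ is run on a sample from $\mathcal T$. □

**Definition:** For a fixed task and a sample $S$, let $S_{\rm rel}$ consist of the labels and the values of the relevant features in $S$. The *memorization* $\mathrm{Mem}_L(n,p)$ is the supremum over $(n,p)$-tasks of $I(S;h\mid S_{\rm rel})$. □

Since $I(S;h\mid S_{\rm rel})\le I(S;h)$, a lower bound on memorization also applies to the measure used in [4, 30]. Neither definition restricts the learner on data that do not come from a task.

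**Example:** A learner that implements MIN-FEATURES returns one of at most $n^p2^{2^p}$ functions. Both measures are then at most $2^p+p\log_2n$. □

Task information is bounded by several familiar quantities.

**Lemma 1** *Each of the following is an upper bound on $\mathrm{Inf}_L(n,p)$:*

1. *$\log_2|\mathcal H|$, if on $(n,p)$-tasks $L$ always chooses from a set $\mathcal H$;*
2. *the supremum over tasks of $\mathbb E_S\,\mathrm{KL}(L(S)\,\|\,\pi)$, for any prior $\pi$ that depends only on $n$ and $p$;*
3. *$\epsilon m\log_2e$, if $L$ is $(\epsilon,0)$-private.*

**Proof:** The first quantity bounds $H(h)$. For the second, $I(\mathcal T;h)\le I(S;h)\le\mathbb E\,\mathrm{KL}(L(S)\|\pi)$. For the third, let $\pi$ be the output distribution on any fixed sample. Changing $m$ examples multiplies each probability by at most $e^{\epsilon m}$. □

## 4 Turning a Learner into a Feature Selector

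We hide each feature behind its own secret key. A hypothesis can benefit from a feature only if it holds information about the key. We then remove features one at a time, as in a backward-elimination wrapper [24], and bound the number that survive. This section uses no complexity assumption.

### 4.1 Masking the Features

Fix an $(n,p)$-task $(D,c)$ with set of relevant features $J$. Let $t$ and $\ell$ be positive integers, and put $\lambda=t\ell$. A *key* is a tuple $\kappa=(\kappa_1,\dots,\kappa_n)$ with $\kappa_i\in\mathbb F_2^\lambda$.

**Definition:** To *mask* an example $(x,y)$ with respect to $Q\subseteq[n]$, draw independent uniform $r_1,\dots,r_n\in\mathbb F_2^\lambda$ and set

$$u_i=\begin{cases}x_i+\langle\kappa_i,r_i\rangle&\text{if }i\in Q,\\ \text{a fresh uniform bit}&\text{otherwise.}\end{cases}$$

Cut each $r_i$ into $t$ pieces of $\ell$ bits. The features of the masked example are the bits $u_i$ and all $2^\ell$ subset sums of each piece. Its label is $y$. □

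For $i\in Q$, the bit $x_i$ is the sum of $t+1$ masked features, whose positions are determined by $\kappa_i$. Hence, as long as $Q\supseteq J$, masked examples are labeled by one fixed concept with parameters

$$n'=n(1+t2^\ell),\qquad p'=(t+1)p.$$

This concept is a parity if $c$ is a parity.

We regard a hypothesis on masked examples as a function $h(r,u)$. Given $h$ and $\kappa$, let

$$A(Q)=\mathbb E[y\,h(r,u)],$$

where a fresh example is masked with respect to $Q$. Masking followed by $h$ is a randomized predictor for the original task. It reads only the features in $Q$, and its correlation is $A(Q)$.

### 4.2 The SELECT Algorithm

The algorithm has a tolerance $0<\eta\le1$ and a vector $\theta\in[0,1]^n$. To *draw a set from $\theta$* is to include each $i$ independently with probability $\theta_i$. Put

$$R=\Big\lceil\frac3\eta\ln n\Big\rceil,\qquad\tau=\frac\eta{2n},\qquad\zeta=\frac1{nR},\qquad M=\Big\lceil\frac8{\tau^2}\ln\frac{4n}\zeta\Big\rceil.$$

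Throughout this section we require

$$2^{\lambda/2}\ge 2n^3M^2/\zeta^2.\tag{2}$$

A key length $\lambda=O(\log(n/\eta))$ suffices.

**Algorithm SELECT**$(L,\theta,\eta)$

1. Choose a uniform key $\kappa$.
2. Take $m=m(n',p')$ examples. Mask each with respect to its own set drawn from $\theta$.
3. Run $L$ on the masked sample with parameters $n',p'$, obtaining $h$.
4. Make $R$ independent *passes*, each as follows.
   - 4.1. Draw $Q$ from $\theta$.
   - 4.2. For each $i\in Q$ in increasing order, estimate $A(Q)$ and $A(Q\setminus\{i\})$, using $M$ fresh examples for each. Remove $i$ if the second estimate is at least the first minus $\tau$.
5. Return the union $U$ of the $R$ final sets.

A pass makes at most $2n$ estimates. By Hoeffding's inequality, all of them are within $\tau/2$ of their means with probability at least $1-\zeta$. We then call the pass *accurate*.

**Lemma 2** *Fix $\theta$, $\kappa$ and $h$, and let $\alpha$ be the correlation of $h$ on the distribution used in Step 2. With probability at least $1-2/n$, some pass ends with a set $Q\subseteq U$ such that $A(Q)\ge\alpha-2\eta$.*

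**Proof:** For $Q$ drawn from $\theta$, the mean of $A(Q)$ is $\alpha$. Markov's inequality applied to $1-A(Q)$ gives

$$\Pr[A(Q)<\alpha-\eta]\le\frac2{2+\eta}\le1-\frac\eta3.$$

Thus, except with probability $1/n$, some pass starts at a value of at least $\alpha-\eta$. Except with probability $R\zeta=1/n$, all passes are accurate. An accurate pass loses at most $2\tau$ per removal, and so at most $\eta$ in all. □

It remains to bound the size of $U$. We first show that a feature whose key is sufficiently uncertain is removed. The notion of uncertainty, and its use with inner products, are adapted from communication complexity [16, 17].

**Definition:** For $B\subseteq[n]$, a random key is *$B$-dense* if its restriction $\kappa_B$ is constant and, for every $E\subseteq[n]\setminus B$, each value of $\kappa_E$ has probability at most $2^{-\lambda|E|/2}$. □

**Lemma 3** *Fix $h$ and the starting set of a pass. If the key is $B$-dense, the pass ends with $Q\subseteq B$ with probability at least $1-2\zeta$.*

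**Proof:** We first show that every fixed $Q$ satisfies

$$\mathbb E_\kappa\,|A(Q)-A(Q\cap B)|\le\frac\zeta{nM}.\tag{3}$$

Condition on $(x,y)$ and on all $(r_i,u_i)$ with $i\notin Q\setminus B$. Their joint law is the same in the two experiments, and it depends on the key only through the constant $\kappa_B$. What remains of $h$ is a $\pm1$-valued function with Fourier expansion

$$F(r,u)=\sum_{E\subseteq Q\setminus B}\ \sum_{v}\widehat F(v,E)\,(-1)^{\sum_{i\in Q\setminus B}\langle v_i,r_i\rangle+\sum_{i\in E}u_i}.$$

Substitute $u_i=x_i+\langle\kappa_i,r_i\rangle$ and average over $r$. For each $E$, the only surviving $v$ is the tuple $\kappa^E$ that agrees with $\kappa$ on $E$ and is zero elsewhere. The term $E=\emptyset$ is the mean of $F$ under uniform $u$, as in the experiment for $Q\cap B$. The two conditional means therefore differ by at most $\sum_{E\ne\emptyset}|\widehat F(\kappa^E,E)|$.

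Let $W_E=\sum_v\widehat F(v,E)^2$, so that $\sum_EW_E=1$ by Parseval's identity. Density gives $\mathbb E_\kappa\widehat F(\kappa^E,E)^2\le2^{-\lambda|E|/2}W_E$. By the Cauchy–Schwarz inequality and (2),

$$\mathbb E_\kappa\sum_{E\ne\emptyset}|\widehat F(\kappa^E,E)|\le\sum_{E\neq\emptyset}\sqrt{2^{-\lambda|E|/2}W_E}\le\sqrt{(1+2^{-\lambda/2})^n-1}\le\sqrt{2n2^{-\lambda/2}}\le\frac\zeta{nM}.$$

This proves (3).

A pass observes at most $2nM$ signs $y\,h(r,u)$, each with mean $A(Q')$ for the set $Q'$ being tested. Consider an ideal pass in which that mean is replaced by $A(Q'\cap B)$. The ideal pass is independent of the key. When it is accurate it removes every $i\notin B$, because the two means being compared are equal.

Generate corresponding signs in the two passes from the same uniform number in $[0,1]$. The sets tested by the ideal pass are independent of the key, so (3) applies to them. The probability that the first disagreement occurs at any given sign is thus at most $\zeta/(2nM)$. The passes disagree with probability at most $\zeta$, and the ideal pass is inaccurate with probability at most $\zeta$. □

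### 4.3 Learners with Little Task Information

The next lemma is an entropy version of the density-restoring partition of [17].

**Lemma 4** *The support of any random key can be partitioned into cells such that, conditional on each cell, the key is $B$-dense for a set $B$ associated with that cell, and*

$$\mathbb E|B|\le\frac2\lambda\,\big(\lambda n-H(\kappa)+2\big).$$

**Proof:** Let $X_1$ be the support. Given a nonempty $X_j$, choose a largest set $B_j$ for which some value $v_j$ satisfies

$$\Pr[\kappa_{B_j}=v_j\mid X_j]\ge2^{-\lambda|B_j|/2}.$$

The empty set always qualifies. Let $C_j=\{\kappa\in X_j:\kappa_{B_j}=v_j\}$ and $X_{j+1}=X_j\setminus C_j$. Conditional on $C_j$ the key is $B_j$-dense, since a violating set could be added to $B_j$.

Let $j$ be the index of the cell that contains the key. We have $\Pr[C_j]\ge2^{-\lambda|B_j|/2}\Pr[X_j]$ and $\Pr[C_j]=\Pr[X_j]-\Pr[X_{j+1}]$. Therefore

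$$H(j)\le\frac\lambda2\,\mathbb E|B|+\sum_j\Pr[C_j]\log_2\frac1{\Pr[X_j]}\le\frac\lambda2\,\mathbb E|B|+\int_0^1\log_2\frac1s\,ds.$$

The integral is less than 2. Also $H(\kappa\mid j)\le\lambda(n-\mathbb E|B|)$. Adding the two bounds proves the lemma. □

**Theorem 1** *If SELECT is run with $\theta=(1,\dots,1)$, then*

$$\mathbb E|U|\le2+\frac2\lambda\big(\mathrm{Inf}_L(n',p')+2\big).$$

**Proof:** Each key defines an $(n',p')$-task, and $h$ depends on the key only through this task. Thus $\lambda n-H(\kappa\mid h)\le\mathrm{Inf}_L(n',p')$. Apply Lemma 4 to the conditional law of the key given $h$. Given $h$ and the cell, Lemma 3 shows that $U\not\subseteq B$ with probability at most $2R\zeta=2/n$. Hence $\mathbb E|U|\le\mathbb E|B|+2$. □

### 4.4 Learners That Memorize Little

Small memorization does not prevent a learner from recording the whole key, since the key is part of the task. To deal with such a learner we make the masked features unreliable, each to a different degree. A key $\kappa_i$ that is used in no training example cannot be recorded. If the learner tends to record it when it is used in all of them, then its output must be correlated with the number of uses. Given the task, that number is a random property of the sample.

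This reasoning comes from fingerprinting codes [28], which have been applied to privacy [10] and to information lower bounds [26]. A distribution like the following one appears in [27].

**Definition:** Let $\Lambda=\ln(mn)$. A *random reliability vector* $\theta$ has independent coordinates $\theta_i=1/(1+e^{-s_i})$. With probability $1/2$ we take $s_i=\infty$, so that $\theta_i=1$. Otherwise $s_i$ is uniform on $[-\Lambda,\Lambda]$. □

An implementation needs only polynomially many bits of each $s_i$. This changes the law of the output by an exponentially small amount, which we ignore.

**Theorem 2** *Run SELECT with a random reliability vector. Condition on the event that $\theta_i=1$ for all $i\in J$, which has probability at least $2^{-p}$. Then*

$$\mathbb E|U|\le p+8+8\Lambda^2\,m\,\mathrm{Mem}_L(n',p').$$

*If $L$ is $(\epsilon,\delta)$-private, then also*

$$\mathbb E|U|\le p+8+4e^{2\epsilon}\Lambda^2m^2+8\Lambda mn\delta.$$

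**Proof:** All probabilities are conditional on the stated event. The coordinates $\theta_i$ with $i\notin J$ keep their original law, and each pair $(\kappa,\theta)$ defines an $(n',p')$-task. Sums over $i$ range over $i\notin J$.

Given $h$, $\kappa$ and $\theta$, let $\pi_i$ be the probability that a pass keeps $i$ when $i$ is placed in the starting set and the rest of that set is drawn from $\theta$. Put $Z_i=\min\{1,R\pi_i\}$. Note that $Z_i$ is a function of $h$, $\kappa$ and the coordinates of $\theta$ *other than* $\theta_i$. Since $\Pr[i\in U\mid h,\kappa,\theta]\le Z_i$, we have

$$\mathbb E|U|\le p+\mu,\qquad\text{where }\mu=\sum_i\mathbb EZ_i.$$

Let $G_{ij}$ indicate that $i$ belongs to the set used to mask training example $j$. Define $w(s)=3\Lambda-s$ on $[-\Lambda,\Lambda]$ and $w(\infty)=0$, so that $0\le w\le4\Lambda$. Put

$$Y_j=\sum_iZ_i\,w(s_i)\,(G_{ij}-\theta_i),\qquad Y=\sum_{j=1}^mY_j.$$

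**Part 1:** We show that

$$\mu\le4+\mathbb EY.\tag{4}$$

Fix $i$ and let $g(s)=\mathbb E[Z_i\mid s_i=s]$. Given the row $(G_{i1},\dots,G_{im})=v$, the law of $Z_i$ does not depend on $s_i$. Writing $\xi(v)\in[0,1]$ for its mean, we have

$$g(s)=\sum_{v\in\{0,1\}^m}\vartheta^{|v|}(1-\vartheta)^{m-|v|}\,\xi(v),\qquad\vartheta=\frac1{1+e^{-s}}.$$

Since $d\vartheta/ds=\vartheta(1-\vartheta)$, differentiation gives

$$g'(s)=\mathbb E\Big[Z_i\sum_j(G_{ij}-\theta_i)\ \Big|\ s_i=s\Big].$$

If the row is zero, then $\kappa_i$ is not used in training. It remains uniform given $h$, $\theta$ and the other keys. Lemma 3 with $B=[n]\setminus\{i\}$ gives $\xi(0)\le2R\zeta=2/n$. At $s=-\Lambda$ the row is nonzero with probability at most $me^{-\Lambda}=1/n$, so $g(-\Lambda)\le3/n$. Similarly, at $s=\Lambda$ the row contains a zero with probability at most $1/n$, so $g(\infty)\le g(\Lambda)+1/n$. Therefore

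$$\begin{aligned}\mathbb EZ_i&\le\frac1{2n}+\frac12g(\Lambda)+\frac1{4\Lambda}\int_{-\Lambda}^{\Lambda}g(s)\,ds\\&=\frac1{2n}+g(-\Lambda)+\frac1{4\Lambda}\int_{-\Lambda}^{\Lambda}(3\Lambda-s)\,g'(s)\,ds\\&\le\frac4n+\mathbb E\Big[Z_i\,w(s_i)\sum_j(G_{ij}-\theta_i)\Big].\end{aligned}$$

Summing over $i$ proves (4).

**Part 2:** We bound $\mathbb EY$ in terms of memorization. Fix $\kappa$ and $\theta$, and let $S$ be the masked sample. The matrix $G$ is independent of $S_{\rm rel}$, and $h$ depends on $G$ only through $S$. Hence

$$I(G;h)\le I(G;h\mid S_{\rm rel})\le I(S;h\mid S_{\rm rel})\le\mathrm{Mem}_L(n',p').$$

Let $\nu=1/(4\Lambda^2m)$ and

$$\Psi(G,h)=\nu Y-2\nu^2\Lambda^2m\sum_iZ_i.$$

For fixed $h$ and an independent $G$, the terms of $\nu Y$ are independent and have mean zero. The term indexed by $(i,j)$ lies in an interval of length at most $4\nu\Lambda Z_i$. Hoeffding's lemma and $Z_i^2\le Z_i$ give $\mathbb E\,e^\Psi\le1$. Applying (1) and averaging over $\kappa$ and $\theta$, we obtain

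$$\mathbb EY\le4\Lambda^2m\,\mathrm{Mem}_L(n',p')+\mu/2.$$

Together with (4), this proves the first bound.

**Part 3:** Suppose that $L$ is private. Fix $j$, replace training example $j$ by an independent example from the same masked task, and let $h'$ be the output on the new sample. Define $Y_j'$ like $Y_j$, using $h'$ and the original entries $G_{ij}$.

Given $\kappa$ and $\theta$, the hypothesis $h'$ is independent of these entries and has the same law as $h$. Each entry has variance at most $1/4$, so $\mathbb E(Y_j')^2\le4\Lambda^2\mu$.

Now condition on $\kappa$, $\theta$, $G$ and both samples. Then $Y_j$ is a function of $h$ bounded by $4\Lambda n$, and $Y_j'$ is the same function of $h'$. Integrate the privacy inequality over the events $Y_j>z$ for $0\le z\le4\Lambda n$, and remove the conditioning. This gives

$$\mathbb EY_j\le e^\epsilon\,\mathbb E|Y_j'|+4\Lambda n\delta\le2e^\epsilon\Lambda\sqrt\mu+4\Lambda n\delta.$$

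Summing over $j$,

$$\mathbb EY\le\mu/2+2e^{2\epsilon}\Lambda^2m^2+4\Lambda mn\delta.$$

Together with (4), this proves the second bound. □

## 5 Tasks on Which Feature Selection Is Hard

Our hard tasks will come from systems of linear equations. Approximating the weight of a sparsest solution within a constant factor is known to be W[1]-hard [5]. We need a much wider gap as a tool, and we prove it directly.

**Lemma 5** *Fix $0<\beta<1$. There are computable functions $p(k)$ and $q_0(k)$ and a randomized algorithm with the following properties. Given $k\ge2$ and a graph $\Gamma$ on $q\ge q_0(k)$ vertices, it produces a linear system over $\mathbb F_2$ in $N\ge q$ unknowns. It runs in time $q^{O(1)}$, with an exponent that depends only on $\beta$.*

1. *If $\Gamma$ has a $k$-clique, the system has a solution of weight at most $p(k)$.*
2. *Otherwise, with probability at least $0.99$, every solution has weight at least $N^{1-\beta}$.*

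The proof occupies the rest of this section. Fix the constants

$$a=\lceil4/\beta\rceil,\qquad b=8a+13,\qquad\Delta=8(b+1).$$

### 5.1 Hashing Sparse Vectors

Functions $\psi_1,\dots,\psi_\Delta:\Omega\to\Omega'$ define a linear map $\Phi$ on $\mathbb F_2^\Omega$ by

$$(\Phi e)_{l,z}=\sum_{x:\ \psi_l(x)=z}e_x\qquad(l\in[\Delta],\ z\in\Omega').$$

Clearly $|\Phi e|\le\Delta|e|$. The following is a standard expansion property of random functions.

**Lemma 6** *Let $q\ge256$, $|\Omega|\le q^b$ and $|\Omega'|=q^{j+1}$. If the $\psi_l$ are independent uniformly random functions, then with probability at least $1-2/q$ every $e$ with $|e|\le q^j$ satisfies $|\Phi e|\ge|e|$.*

**Proof:** Fix a support of size $s$, where $1\le s\le q^j$, and reveal its $\Delta s$ hash values one at a time. Each repeats an earlier value of the same function with conditional probability at most $1/q$. The probability of at least $\Delta s/4$ repeats is at most $2^{\Delta s}q^{-\Delta s/4}\le q^{-(b+1)s}$. With fewer repeats, more than $\Delta s/2\ge s$ pairs $(l,z)$ are hit exactly once, and each gives a nonzero entry of $\Phi e$. There are at most $q^{bs}$ supports of size $s$, and $\sum_{s\ge1}q^{-s}\le2/q$. □

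### 5.2 A System with a Polynomial Gap

Let $\Sigma$ be an alphabet of size $q^{2a+3}$ that contains the vertices of $\Gamma$. Choose $\psi_1,\dots,\psi_\Delta:\Sigma^2\to\Sigma$ as in Lemma 6, with $j=2a+2$.

We describe a circuit over $\Sigma$ that repeatedly hashes all pairs of its wires. Its sets of wires are

$$W_0=[k],\qquad W_{i+1}=W_i\cup\{(l,u,v):l\in[\Delta],\ u,v\in W_i\}\quad(0\le i<k).$$

For each wire $u$ and symbol $x$, introduce a formal variable $X_{u,x}$, meant to say that $u$ carries $x$. The *axioms* are the following polynomials over $\mathbb F_2$:

- $1+\sum_xX_{u,x}$, for each wire $u$;
- $X_{(l,u,v),z}+\sum_{\psi_l(x,y)=z}X_{u,x}X_{v,y}$, for each wire $(l,u,v)$ and each $z\in\Sigma$;
- $X_{u,x}X_{v,y}$, for distinct $u,v\in W_0$ and each $(x,y)\in\Sigma^2$ that is not an edge of $\Gamma$.

A polynomial is *over $W_i$* if it mentions only wires in $W_i$.

**Definition:** An *$(i,r)$-functional* is a linear map $T$ from the polynomials of degree at most $r$ over $W_i$ to $\mathbb F_2$ with two properties. First, $T(1)=1$. Second, $T(gP)=0$ for every axiom $g$ over $W_i$ and every $P$ over $W_i$ of degree at most $r-2$. A variable is *live* if it divides a monomial on which $T$ is nonzero. □

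When few variables are live, we can give up a layer of wires and gain a degree. The argument is in the spirit of flat extension theorems for moment matrices [12].

**Lemma 7** *Suppose that the conclusion of Lemma 6 holds. Let $r\ge4$, and let $T$ be an $(i+1,r)$-functional with at most $q^{a+1}$ live variables. Then there is an $(i,r+1)$-functional all of whose live variables are live for $T$.*

**Proof:** Fix $u,v\in W_i$. For $P$ over $W_{i+1}$ of degree at most $r-2$, consider the vector $e$ with entries $e_{x,y}=T(X_{u,x}X_{v,y}P)$. It is supported on the pairs for which both variables are live. This set does not depend on $P$ and has at most $q^{2a+2}$ elements, so $\Phi$ is injective on the vectors supported there. Each entry of such a vector is therefore a fixed linear combination of the entries of its image.

By the second kind of axiom, $(\Phi e)_{l,z}=T(X_{(l,u,v),z}P)$. Consequently, for each ordered pair $X,X'$ of variables over $W_i$ there is a linear form $\varphi(X,X')$ over $W_{i+1}$ such that

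$$T(XX'P)=T(\varphi(X,X')P)\tag{5}$$

for all $P$ over $W_{i+1}$ of degree at most $r-2$.

Define $T'$ over $W_i$ to agree with $T$ in degrees up to $r$, and put

$$T'(X_1X_2\cdots X_{r+1})=T\big(\varphi(X_1,X_2)X_3\cdots X_{r+1}\big).$$

We must check that the value does not depend on which ordered pair of positions is replaced. For two disjoint pairs, (5) gives

$$T\big(\varphi(X_1,X_2)X_3X_4P\big)=T\big(\varphi(X_1,X_2)\varphi(X_3,X_4)P\big)=T\big(X_1X_2\varphi(X_3,X_4)P\big),$$

where $P$ is the product of the other $r-3$ factors. Two overlapping pairs occupy at most three of the $r+1\ge5$ positions, so some third pair is disjoint from both. Thus $T'$ is well defined. Moreover, $T'(XX'P)=T(\varphi(X,X')P)$ for all $P$ over $W_i$ of degree at most $r-1$.

The new conditions on $T'$ concern an axiom $g$ times a monomial of degree $r-1$. Write that monomial as $XX'P$. Then

$$T'(gXX'P)=T(g\,\varphi(X,X')P)=0,$$

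because $\varphi(X,X')P$ has degree at most $r-2$.

Finally, suppose that a monomial of degree $r+1$ has a factor that is not live for $T$. Replacing a pair of other positions shows that $T'$ vanishes on it. □

Regard the values of a $(k,4)$-functional on monomials as unknowns. Let $V$ be the space of vectors that satisfy the homogeneous conditions $T(gP)=0$, and call the coordinate $T(1)$ the *mass*. Put $p_0=(|W_k|+1)^4$. For $q\ge p_0$, the number of coordinates is at least $q$ and at most $p_0|\Sigma|^4\le q^b$.

If $\Gamma$ has a $k$-clique, place its vertices on $W_0$ and evaluate the circuit. Set $X_{u,x}=1$ exactly when wire $u$ carries $x$. Evaluation of monomials at this point gives an element of $V$ with mass 1 and weight at most $p_0$.

Conversely, suppose that the conclusion of Lemma 6 holds and that $V$ has an element with mass 1 and weight less than $q^a$. It has at most $4q^a\le q^{a+1}$ live variables. Applying Lemma 7 $k$ times gives a $(0,k+4)$-functional $T$. The first kind of axiom implies

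$$T\Big(\prod_{u=1}^k\sum_xX_{u,x}\Big)=1.$$

Hence $T(X_{1,x_1}\cdots X_{k,x_k})=1$ for some $x_1,\dots,x_k$. By the third kind of axiom, these symbols form a clique.

### 5.3 Widening the Gap

We compose $V$ with itself, as in [3]. Before each composition we hash the vector into ranges of several sizes. One of these ranges is nearly filled, which keeps the weight close to the length.

**Proof of Lemma 5:** For $j=a,\dots,b$, use Lemma 6 to choose a map $\Phi_j$ on the coordinates of $V$. It has $\Delta q^{j+2}$ output coordinates, and $|\Phi_je|\ge|e|$ whenever $|e|\le q^{j+1}$. Take $q_0=\max\{p_0,\ 256(b+1),\ b\Delta+1\}$. Then all uses of Lemma 6 succeed together with probability at least $0.99$.

Define spaces $V_d$ recursively. For $d\le0$, let $V_d$ have a single unconstrained coordinate, its mass. For $d>0$, an element of $V_d$ consists of

- a vector $e\in V$, whose mass is the mass of the whole element, and
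- for each $j\in\{a,\dots,b\}$ and each output coordinate $z$ of $\Phi_j$, an element of $V_{d-j}$ with mass $(\Phi_je)_z$.

All these conditions are linear. We verify three claims by induction on $d$.

*Claim 1: If $\Gamma$ has a $k$-clique and $d\ge0$, then $V_d$ has an element with mass 1 and weight at most $(2b\Delta p_0)^d$.* Choose $e$ of weight at most $p_0$, and use the zero vector for each component of mass 0. At most $b\Delta p_0$ components have mass 1, and each has a smaller index.

*Claim 2: If $\Gamma$ has no $k$-clique and the hashing succeeds, every element of $V_d$ with mass 1 has weight at least $q^d$.* This is clear for $d\le0$. Otherwise $q^a\le|e|\le q^b$, so $q^j\le|e|<q^{j+1}$ for some $j\in\{a,\dots,b\}$. At least $q^j$ components in $V_{d-j}$ then have mass 1, and each has weight at least $q^{d-j}$.

*Claim 3: With $\rho=1+3/a$, the space $V_d$ has at most $q^{\rho(d+b)}$ coordinates for every $d>-b$.* This is clear for $d\le0$. For $d>0$, the number of coordinates is at most

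$$q^b+\sum_{j=a}^b\Delta q^{j+2}q^{\rho(d-j+b)}\le q^{\rho(d+b)}\,\frac{1+b\Delta}q\le q^{\rho(d+b)},$$

since $j+2-\rho j\le-1$ for $j\ge a$.

Take $d=ab$, and output the equations of $V_d$ together with the equation that the mass is 1. Then $N\le q^{d(1+3/a)(1+1/a)}$, and hence $q^d\ge N^{1-4/a}\ge N^{1-\beta}$. Since $d$ is a constant, the system can be written down in time $q^{O(1)}$. □

## 6 The Complexity of Learning without Memorizing

We now run SELECT on tasks obtained from Lemma 5.

**Theorem 3** *Let $L$ be a tractable weak parity learner with sample size $m=m(n,p)$. Suppose that, for some $\gamma>0$ and computable $f$, one of the following quantities is at most $f(p)n^{1-\gamma}$ for all $n$ and $p$:*

*(a) $\mathrm{Inf}_L(n,p)$;*

*(b) $m\cdot\mathrm{Mem}_L(n,p)$;*

*(c) $m^2+mn\delta$, where $L$ is $(\epsilon,\delta)$-private for a constant $\epsilon$ and some $\delta=\delta(n,p)$.*

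*Then Clique is tractable.*

**Proof:** We may assume that $\gamma<1$ is rational, and that the same $f$, with an integer exponent $C$, bounds the time and the inverse correlation of $L$. Given $(\Gamma,k)$, apply Lemma 5 with $\beta=\gamma/4$. This gives a system $\mathbf He=z$ in $N$ unknowns and a bound $p=p(k)$. By first adding isolated vertices, we can make $N$ exceed any prescribed computable function of $k$.

As in [23], generate an example from a uniformly random combination $v$ of the equations:

$$x=\mathbf H^{\mathsf T}v,\qquad y=(-1)^{\langle v,z\rangle}.$$

Any solution $e$ satisfies $y=(-1)^{\langle x,e\rangle}$. Thus, if $\Gamma$ has a $k$-clique, this is an $(N,p)$-task whose target is a parity.

Suppose that no solution is supported in a set $Q$. Then some $v_0$ is orthogonal to the columns indexed by $Q$ and has $\langle v_0,z\rangle=1$. Adding $v_0$ to $v$ preserves $x_Q$ and negates $y$, so every predictor that reads only $Q$ has correlation zero. It follows that

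$$A(Q)\ne0\quad\Longrightarrow\quad Q\text{ supports a solution.}\tag{6}$$

We run SELECT on these examples with

$$\eta=N^{-2C-2},\qquad\ell=\Big\lceil\frac\gamma2\log_2N\Big\rceil.$$

Condition (2) holds for a constant $t$ that depends only on $C$ and $\gamma$. The masked task has parameters $p'=(t+1)p$ and $n'\le3tN^{1+\gamma/2}$, so that

$$(n')^{1-\gamma}\le3tN^{1-\gamma/2}.$$

For large $N$ we also have $f(p')(n')^C\le N^{2C+1}$, and hence $\Lambda=O(\log N)$.

In case (a) use $\theta=(1,\dots,1)$. In the other cases use a random reliability vector. Make $2^{p+4}$ independent runs. Accept if some run returns a set $U$ that has fewer than $N^{1-\beta}$ elements and supports a solution. The latter condition is checked by Gaussian elimination. The total time is a computable function of $k$ times a fixed polynomial in the size of $\Gamma$.

If $\Gamma$ has no $k$-clique, Lemma 5 shows that we accept with probability at most $0.01$.

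Suppose that it has one. Consider a single run, and condition on the event that $\theta_i=1$ for all relevant $i$. This event has probability at least $2^{-p}$. Theorem 1 or Theorem 2 gives

$$\mathbb E|U|\le p+O\big(f(p')N^{1-\gamma/2}\log^2N\big)\le\tfrac1{10}N^{1-\beta}$$

once $N$ is large enough. Hence $|U|<N^{1-\beta}$ with probability at least $9/10$.

The learner sees a parity task, so with probability at least $1/2$ its correlation is at least $N^{-2C-1}>2\eta$. In that case Lemma 2 and (6) show that $U$ supports a solution, except with probability $2/N$. The conditional probability of acceptance is therefore at least $1/4$, and the unconditional probability is at least $2^{-p-2}$. Some run accepts with probability at least $1-e^{-4}$. □

We can now state the main result.

**Theorem 4** *For each fixed $0<\gamma<1$, the following are equivalent.*

1. *Clique is tractable.*
2. *There is a tractable learner that uses $O(2^p+p\log n)$ examples and always returns a hypothesis with at most $p$ relevant features. On every task, with probability at least $0.9$, the hypothesis is consistent, has as few relevant features as any consistent hypothesis, and has error at most $0.1$.*
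3. *Some tractable weak parity learner has $\mathrm{Inf}_L(n,p)\le f(p)n^{1-\gamma}$ for a computable $f$.*
4. *Some tractable weak parity learner has $m(n,p)\,\mathrm{Mem}_L(n,p)\le f(p)n^{1-\gamma}$ for a computable $f$.*

**Proof:** Statement 2 implies statements 3 and 4 by the count in the example of Section 3. Each of these implies statement 1 by Theorem 3. It remains to derive statement 2 from statement 1.

By the bound of Blumer et al. [7], a sample of size $m=\lceil10\ln(20\,n^p2^{2^p})\rceil$ ensures, with probability at least $0.95$, that every consistent hypothesis on at most $p$ features has error at most $0.1$. Divide the sample into $g=O(2^p+p^2)$ blocks of at most $\lceil(\log_2n)/p\rceil$ examples.

For $j=0,1,\dots,p$ and each truth table $F$ on $j$ inputs, build a graph with $j+g$ parts. The part for each input of $F$ has one vertex per feature. The part for each block has one vertex for every bit matrix that has $j$ columns and one row per example, and whose rows $F$ maps to the correct labels. Each part has at most $2^pn$ vertices.

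Join all vertices in different parts, with one exception. A feature chosen for input $i$ is joined to a matrix only if column $i$ of the matrix lists the values of that feature on the block. A clique of size $j+g$ is then exactly a choice of features that makes $F$ consistent with the sample.

Use the algorithm for Clique to find the least $j$ for which some truth table works. Find a clique by deleting vertices one at a time and testing again. Repetition reduces the total probability of a wrong answer to $0.05$. If the search fails, return a constant. The procedure is tractable, because the clique size and the number of truth tables are bounded by computable functions of $p$. □

**Corollary 1** *Suppose that Clique is not tractable. Let $\gamma>0$ and $\epsilon$ be constants, and let $f$ be computable. No tractable weak parity learner has any of the following properties for all $n$ and $p$.*

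1. *On every parity task, it describes its hypothesis in at most $f(p)n^{1-\gamma}$ bits.*
2. *For some prior $\pi$ depending only on $n$ and $p$, it has $\mathbb E_S\,\mathrm{KL}(L(S)\|\pi)\le f(p)n^{1-\gamma}$ on every parity task.*
3. *It is $(\epsilon,0)$-private and uses at most $f(p)n^{1-\gamma}$ examples.*
4. *It is $(\epsilon,n^{-1/2})$-private and uses at most $f(p)n^{1/2-\gamma}$ examples.*
5. *It is replicable, achieves its correlation with probability at least $2/3$, and uses at most $f(p)n^{1-\gamma}$ examples.*

**Proof:** Parts 1–3 follow from Lemma 1 and Theorem 3(a). Part 4 follows from Theorem 3(c).

For part 5, let $K$ be the time bound of the learner. Run it $s=\lceil2\log_2K\rceil+40$ times, with the same coins $\omega$ and independent samples. Return the description that occurs in more than half of the runs, or a constant hypothesis if there is none.

Fix a parity task, and call the most likely description given $\omega$ *canonical*. Its probability is at least the probability that two runs agree, so it has mean at least $0.99$. By Markov's inequality it is at least $3/4$, except with probability $0.04$ over $\omega$. When it is at least $3/4$, the canonical description wins the vote except with probability $e^{-s/8}<0.01$. The canonical description has the required correlation with probability at least $2/3-0.01$. The new learner therefore succeeds with probability greater than $1/2$.

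Given $\omega$, at most eight descriptions have probability at least $1/8$. The probability that any other description wins is at most

$$2^s\,8^{-(s/2-1)}=8\cdot2^{-s/2}\le\frac1{K+1}.$$

There are fewer than $2^{K+1}$ descriptions, so $H(h\mid\omega)\le1+\log_29+1<6$. The sample is independent of $\omega$, and hence $I(S;h)\le I(S;h\mid\omega)<6$. The sample size has grown by the factor $s=O(\log n+\log f(p))$, where $f$ is enlarged if necessary to cover the time bound. Theorem 3(b) now applies with $\gamma/2$ in place of $\gamma$. □

The prior in part 2 need not be computable. Thus no choice of prior gives a tractable learner a PAC-Bayes complexity term that is always as small as $f(p)n^{1-\gamma}$, unless Clique is tractable.

## 7 Summary and Conclusion

This paper examined whether the cost of the MIN-FEATURES bias can be avoided by changing the bias or the representation. Section 4 showed that a learner can be made to select few features if it has little task information, or if it uses few examples and memorizes little of them. Section 5 constructed instances on which selecting even $n^{1-\gamma}$ useful features is hard. Section 6 combined these results. A tractable weak parity learner with task information at most $f(p)n^{1-\gamma}$, or with the same bound on sample size times memorization, exists exactly when Clique is tractable. The MIN-FEATURES bias can then be implemented exactly on a sample large enough for learning.

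Several questions remain open.

- Our results do not settle the question in [1] of whether concepts with few relevant features are polynomially learnable with no restriction on the learner. Nor do they exclude a learner that uses very few examples and stores them in full. Applebaum, Barak and Xiao [2] describe obstacles to proving such unrestricted lower bounds from worst-case assumptions.

- Is the tradeoff between sample size and memorization attained by a tractable learner for parities? Can the exponent $1/2$ for approximate privacy be raised to 1?

- The number of relevant features in Section 5 is doubly exponential in the clique size. A more economical construction would give stronger quantitative bounds on running time.

- The hard distributions are specially constructed. It would be useful to know which natural distributions force an efficient learner to memorize.
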